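# How Many Spare Carriers Does a Hierarchy Need? Sharp Thresholds for Energy Efficient Spectrum Coordination under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-carrier network can be coordinated by ranking its $N$ users and letting each take his best idle carrier. Wiecek, Haddad, Habachi and Hayel compute the ranking from sorted lists of channel qualities, which do not say which carrier is which. One of their algorithms collects these lists once, and the other collects them before every move. This raises a question: with $r$ such polls, how many spare carriers are needed for the outcome to be an exact Nash equilibrium?

We answer it for i.i.d. Rayleigh fading, a target SINR $\gamma^*>1$, and $N+o(N)$ carriers as $N\to\infty$. Let $\theta=1/(1+\gamma^*)$. For $1\le r\le N^{o(1)}$, the best rule has a sharp threshold at
$$a_r\,\theta(1-\theta)^{-\theta}N^{\theta}(\ln N)^{1-\theta}$$
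spare carriers, where $a_1=1$ and $a_{r+1}=a_r(1-e^{-1/a_r})$. A simple sorting algorithm attains it. For all $1\le r\le N$, the requirement has order $N^\theta(\ln N)^{1-\theta}/\ln(r+1)$, whereas with no poll it has order $N^{1/\gamma^*}$. The first poll therefore saves a power of $N$, and all later polls together save only a factor of order $\ln N$.

**Index Terms.** Spectrum coordination, multi-level system, power control game, serial dictatorship, sharp threshold.

## I. Introduction

A transmitter that maximizes bits per joule uses a single carrier [3]. With at least as many carriers as users, interference can then be avoided by letting the users choose in turn among the idle carriers. The difficulty comes at the end of the queue. A late user may find only poor carriers and prefer to transmit on top of somebody else.

Wiecek *et al.* [1] address this by choosing the order carefully. Their $\delta$-OCSC Algorithm fixes the order at the start, and their $\delta$-MCSC Algorithm recomputes it after every move. Both use only each user's sorted quality ratios. Their simulations give an exact equilibrium in 98% of cases, and they recommend the method for large populations. They prove the same guarantee for both algorithms and observe that the difference depends on how the number of carriers compares with the number of users.

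A designer thus has two resources: he can add carriers, or he can re-order the users more often. We determine the exchange rate between them.

### Related Work

The energy efficiency game is due to Goodman and Mandayam [2], and its multi-carrier form to Meshkati *et al.* [3]. For two users, Haddad *et al.* [4] bound the probability of carrier sharing by beta integrals like the one in our Proposition 2. For $N$ users, [1] gives a sufficient condition for equilibrium and estimates its probability by simulation. Bistritz and Leshem [5], [6] obtain asymptotically optimal allocations from perfect matchings in random graphs. Their schemes use the identities of the good channels.

Choosing in turn is known as serial dictatorship [7]. Caragiannis *et al.* [8] find a welfare-optimal order from polynomially many value queries about hypothetical orders. Our coordinator sees only the consequences of irrevocable moves.

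Serving the most constrained vertex first is a classical matching heuristic [9], [10]. A one-sided bipartite version appears in [11], and worst-case limits are proved in [12]. Aamand *et al.* [13] show that priority by expected degree is optimal in a random online model. The proof of our Proposition 5 follows their domination scheme. Mehra *et al.* [14] trade rounds against worst-case approximation, using queries whose answers name an item. We know of no earlier result relating the number of degree updates to the surplus needed to serve everyone.

### Contributions

Call a hierarchy *blind* if it is computed from sorted lists only. For i.i.d. Rayleigh fading, $\gamma^*>1$ and $o(N)$ spare carriers, we obtain the following as $N\to\infty$.

- **No poll.** We find the limiting equilibrium probability, at the scale of $N^{1/\gamma^*}$ spare carriers. For fixed $\delta$, the $\delta$-OCSC Algorithm has the same limit.
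- **Between 1 and $N^{o(1)}$ polls.** We find the threshold with its exact constant. The converse covers all blind rules, including randomized ones that time their polls adaptively. With one poll, our algorithm already needs polynomially fewer spare carriers than $\delta$-OCSC with fixed $\delta$.
- **Any number of polls.** We find the requirement up to constant factors. In particular, with no spare carrier, the equilibrium probability of both algorithms of [1] tends to zero.

We also identify an exactly optimal rule for unlimited polling at every finite system size.

Sections II and III set up the model. Section IV presents the algorithm and the results, Section V evaluates the constants, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Statement

### A. System Model and Notations

There are $N$ users and $K=N+s$ carriers, and we call $s\ge0$ the number of *spare carriers*. User $n$ has power gain $g_n^k$ and transmit power $p_n^k$ on carrier $k$. His signal-to-interference-plus-noise ratio (SINR) there is
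$$\gamma_n^k=\frac{g_n^kp_n^k}{\sigma^2+\sum_{j\ne n}g_j^kp_j^k}=:p_n^k\,\widehat h_n^k .$$
All our results also hold if the sum runs only over users higher in the hierarchy, as in [1, Eq. (1)].

The gains are independent exponential variables of mean 1 (Rayleigh fading). Following [1], the quality ratios are $\rho_n^k=g_n^k/\max_l g_n^l$.

### B. Network energy efficiency

The utility of user $n$ is
$$U_n=R_n\,\frac{\sum_k f(\gamma_n^k)}{\sum_k p_n^k},$$
where $R_n$ is his rate and $f$ is a sigmoidal efficiency function with $f(0)=0$. Let $\gamma^*$ be the positive solution of $xf'(x)=f(x)$. By [3, Prop. 1], a best response to the others' powers is to transmit only on a carrier with the largest $\widehat h_n^k$, at SINR $\gamma^*$. The resulting utility is proportional to that $\widehat h_n^k$.

As in [1, Prop. 3], an *equilibrium* is a power profile from which no user gains by deviating alone.

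**Standing assumptions.** We fix $\gamma^*>1$ and put $\theta=1/(1+\gamma^*)<1/2$. In all asymptotic statements, $N\to\infty$ and $s=o(N)$. The abbreviation w.h.p. means with probability tending to 1.

## III. The Multi-level Game Theoretic Formulation

In the Complete Spectrum Coordination (CSC) procedure of [1], users are served one at a time. Each takes his best idle carrier $k$ and uses power $\gamma^*\sigma^2/g_n^k$ on it. Call carrier $k$ *good* for user $n$ if $\rho_n^k\ge\theta$. The sufficiency part of the following criterion is the argument of [1, Prop. 3].

**Proposition 1.** *The outcome of CSC is an equilibrium if and only if every user receives a good carrier.*

*Proof.* A carrier that was idle at the turn of user $n$ is no better than the one he chose. On a carrier $k$ taken earlier, noise plus interference equals $(1+\gamma^*)\sigma^2$, so $\widehat h_n^k=\theta g_n^k/\sigma^2$. His best carrier is either his own or was taken earlier. Hence he can improve exactly when his own gain is below $\theta\max_k g_n^k$. ∎

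We say that the procedure *succeeds* if its outcome is an equilibrium, and *fails* otherwise. We measure time by the number $m$ of idle carriers, so one user is served at each time $m=K,K-1,\dots,s+1$.

**Definition.** In a *poll*, every waiting user reports the sorted list of his ratios $\rho_n^k$ over the idle carriers. The ratios are not renormalized.

A *blind hierarchy with $r\ge1$ polls* polls at time $K$, and at most $r$ times in all. After each poll it fixes the sequence of users to be served before the next one. This sequence, including its length, may depend on all reports so far and on private randomness. A hierarchy with *no poll* is an order independent of the gains.

For every $\delta$, the $\delta$-OCSC Algorithm is a blind hierarchy with one poll, and the $\delta$-MCSC Algorithm is a blind hierarchy with $N$ polls.

## IV. Proposed Spectrum Coordination Algorithm and Its Optimality

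### A. Exogenous Hierarchies

We begin with an order that ignores the channels, such as the order of arrival.

**Proposition 2.** *Suppose that $s/N^{1/\gamma^*}\to y\in[0,\infty]$. With no poll, the success probability tends to*
$$\exp\Big(-\frac{\Gamma(2+\gamma^*)}{\gamma^*\,y^{\gamma^*}}\Big),$$
*read as $0$ for $y=0$ and as $1$ for $y=\infty$.*

**Corollary 1.** *For every fixed $\delta>0$, the success probability of the $\delta$-OCSC Algorithm has the same limit.*

Appendix B proves both statements. The $\delta$-OCSC Algorithm prepares for the case where all users rank the carriers alike. In a large system no order passes this test, so the algorithm keeps its default order.

### B. The Batched Complete Spectrum Coordination Algorithm (BCSC Algorithm)

Define
$$q=\Big(\frac{(1-\theta)\ln N}{N}\Big)^{\theta},\qquad L=\frac{\theta\ln N}{q}=\theta(1-\theta)^{-\theta}N^\theta(\ln N)^{1-\theta},$$
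and
$$a_1=1,\qquad a_{i+1}=a_i\big(1-e^{-1/a_i}\big).\tag{1}$$
Appendix A shows that $a_r\sim1/\ln r$ as $r\to\infty$.

**Algorithm 1** ($(r,\varepsilon)$-BCSC). Put $m_0=K$ and $m_i=\lceil(1+\varepsilon)La_i\rceil$ for $i\ge1$. For $i=0,\dots,r-1$, as long as users remain:

1. At time $m_i$, ask each waiting user how many idle carriers are good for him.
2. Sort the waiting users by increasing answer, breaking ties by index.
3. Serve them in this order until $m_{i+1}$ carriers are idle. If $i=r-1$, serve all of them.

The algorithm uses only one integer from each report. Our main result says that the rest of the report cannot lower the threshold.

**Proposition 3.** *For every $\varepsilon\in(0,1)$ there is $\beta=\beta(\varepsilon,\theta)>0$ such that the following holds whenever $1\le r=r(N)\le N^\beta$.*

1. *If $s\ge(1+\varepsilon)a_rL$, the $(r,\varepsilon)$-BCSC Algorithm succeeds w.h.p.*
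2. *If $s\le(1-\varepsilon)a_rL$, every blind hierarchy with $r$ polls fails w.h.p.*

*In particular, $a_rL$ is a sharp threshold when $1\le r\le N^{o(1)}$.*

The recursion (1) has a short heuristic explanation. The first poll lets the coordinator keep for the end $N^{\theta+o(1)}$ users for whom a fraction about $q$ of the carriers is good. Such a user, polled at time $m$ and served at time $m'$, has lost all his good carriers with probability about $(1-m'/m)^{qm}$. Equating this to $N^{-\theta}=e^{-qL}$ gives $m'=m(1-e^{-L/m})$.

The proof must control two effects that this calculation ignores. Unlucky users could accumulate faster than they can be served, which Appendix C excludes. A coordinator could also try to raise the fraction $q$ by repeatedly keeping the lucky users. Appendix D shows that he gains almost nothing in this way.

### C. Hierarchies with Unlimited Polling

Re-ordering cannot reduce the requirement indefinitely.

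**Proposition 4.** *There is $c=c(\theta)>0$ such that, if $s\le c/q$, every blind hierarchy fails w.h.p., whatever its number of polls.*

Together, Propositions 3 and 4 cover the whole range between the two algorithms of [1].

**Corollary 2.** *There are $c_1,c_2>0$, depending only on $\theta$, such that the following holds for $1\le r=r(N)\le N$.*

1. *If $s\le c_1L/\ln(r+1)$, every blind hierarchy with $r$ polls fails w.h.p.*
2. *If $s\ge c_2L/\ln(r+1)$, a BCSC Algorithm with at most $r$ polls succeeds w.h.p.*

With unlimited polling, the best rule can be named for systems of any size.

**Proposition 5.** *Let $K\ge N$ be arbitrary. Among all blind hierarchies, the success probability is maximized by polling before every move and serving a user with the fewest good idle carriers. This holds whenever the users' gain vectors are independent, and each is exchangeable over the carriers and has no ties.*

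In particular, this rule succeeds at least as often as $\delta$-OCSC and $\delta$-MCSC for all $N$, $K$ and $\delta$. Appendices E and F contain the proofs.

*Remark 1.* The need for spare carriers is caused by blindness. Fix $b\in(2,1/\theta)$. W.h.p. all gains are below $b\ln N$, and then every pair with $g_n^k\ge\theta b\ln N$ is good. Such pairs occur independently with probability $N^{-\theta b}\gg(\ln N)/N$, so w.h.p. they contain a matching that covers all users [15]. Take a Pareto-optimal assignment that weakly improves on this matching. Every Pareto-optimal assignment is the outcome of some serial dictatorship [7], [16]. Thus a successful order exists w.h.p. even when $s=0$, although a blind coordinator w.h.p. misses it.

*Remark 2.* If $g_n^k$ itself is taken to be Rayleigh distributed, its square is exponential. The asymptotic results then hold with $\theta$ replaced by $\theta^2$, and with $\gamma^*$ in Proposition 2 replaced by $\theta^{-2}-1$. Under either convention, the 98% success rate reported in [1] cannot persist as $N=K\to\infty$.

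## V. Numerical Values

The first terms of (1) are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $a_r$ | 1 | 0.632 | 0.502 | 0.434 | 0.390 | 0.360 | 0.338 | 0.320 |

They do not depend on $\gamma^*$. Asymptotically, a second poll saves a fraction $1/e$ of the spare carriers, and three polls save about half.

For the value $\gamma^*\simeq6.47$ used in [1], the two exponents are $1/\gamma^*\simeq0.155$ and $\theta\simeq0.134$. The limit in Proposition 2 equals 98% at $y\simeq5.9$. These figures evaluate limit formulas and are not simulation results. Since the exponents are small, convergence may be slow. Our comparison with [1] at finite sizes is Proposition 5.

## VI. Conclusion

We have measured what re-ordering is worth when a hierarchy is built from sorted channel qualities. Consider a large network with i.i.d. Rayleigh fading, $\gamma^*>1$ and $o(N)$ spare carriers. One poll lowers the exponent of the required spare spectrum from $1/\gamma^*$ to $1/(1+\gamma^*)$. For up to $N^{o(1)}$ polls, the further gain is given by the recursion (1). No amount of polling brings the requirement below order $(N/\ln N)^\theta$.

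For polynomially many polls we have determined the requirement only up to constant factors. Whether the threshold is still sharp in that range is left open.

## Appendix

### A. Preliminary Results

We first use the standard method of deferred decisions to remove the dependence between users.

**Lemma 1.** *Modify the procedure so that the idle set at time $m$ is $\{1,\dots,m\}$, and the user $n$ served at time $m$ is credited with $\max_{k\le m}\rho_n^k$. For every blind hierarchy, the joint law of the reports, the service times and the ratios obtained is unchanged. This holds under the assumptions of Proposition 5.*

*Proof.* Let the history at time $m$ consist of the private randomness, the carriers removed so far, and the sorted lists of the waiting users at all times $m'\ge m$, polled or not.

We claim that in both procedures, given the history, each waiting user's list is placed on the idle carriers by a uniform bijection, independently across users. At time $K$ this follows from exchangeability.

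Suppose the claim holds at time $m$. The history determines the user served, who obtains the largest entry of his list. The removed carrier depends only on his own bijection in the original procedure, and is deterministic in the modified one. In both cases it is independent of the other bijections. So every other waiting user loses a uniformly chosen entry, independently, and the claim holds at time $m-1$. The lists therefore have the same transition law in both procedures. ∎

From now on we use the modified procedure, with the following notation.

- $D_n(m)$ is the number of good carriers of user $n$ in $\{1,\dots,m\}$, and $d_n=D_n(K)$.
- $W_m$ is the set of users served at times $\le m$. Thus $|W_m|=\max(m-s,0)\le m$.
- $\mathcal F_m$ is generated by the private randomness and the sorted lists $\{\rho_n^k:k\le m'\}$ of all users, for all $m'\ge m$.

The sets $W_m$ and $W_{m-1}$ are $\mathcal F_m$-measurable. The procedure succeeds exactly when $D_n(m)\ge1$ for all $m$ and all $n\in W_m$.

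**Sampling bounds.** Given $\mathcal F_u$, the good carriers of user $n$ in $\{1,\dots,u\}$ form a uniform subset of size $d=D_n(u)$, independently across users. For $v<u$ we therefore have
$$\Big(1-\frac{v}{u-d}\Big)^{d}\le \Pr\big(D_n(v)=0\mid\mathcal F_u\big)\le\Big(1-\frac vu\Big)^{d},\tag{2}$$
where the lower bound requires $v+d<u$.

Put $w=d/u$. By [17, Thm. 4], sampling without replacement has exponential moments no larger than sampling with replacement. Hence $\mathbb E[e^{tD_n(v)}\mid\mathcal F_u]\le\exp(wv(e^t-1))$ for all real $t$, and for $0<\xi<1$,
$$\Pr\big(D_n(v)\le(1-\xi)wv\mid\mathcal F_u\big)\le e^{-\xi^2wv/2}.\tag{3}$$

Moreover, $D_n(m)/m$ is a martingale as $m$ decreases. Let $w\le h<h'$. As in [18], apply Doob's inequality to $\exp(tvD_n(m)/m)$, here with $e^t=h'/h$. Since $h'\ln(h'/h)-h'+h\ge(h'-h)^2/(2h')$, we get
$$\Pr\Big(\max_{v\le m\le u}\frac{D_n(m)}{m}\ge h'\ \Big|\ \mathcal F_u\Big)\le\exp\Big(-\frac{v(h'-h)^2}{2h'}\Big).\tag{4}$$

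Finally, let $Z$ count events that are revealed in successive blocks, the events of each block being conditionally independent given the past. Let $S$ be the sum of their conditional probabilities. Then $\mathbb E\,e^{Z-(e-1)S}\le1$. Consequently,
$$S\le\mu\ \text{ always}\quad\Longrightarrow\quad\Pr(Z\ge3\mu)\le e^{-\mu}.\tag{5}$$

**Lemma 2.** *For every $\xi\in(0,1)$ there is $\eta>0$ such that w.h.p.:*

- *(a) at most $N^{\theta-\eta}$ users have $d_n>(1+\xi)qK$;*
- *(b) at least $N^{\theta+\eta}$ users have $d_n\ge(1-\xi)qK$;*
- *(c) at least $N/2$ users have $d_n\ge K^{1-\theta}/2$;*
- *(d) every user has $d_n\ge N^\eta$.*

*Proof.* Let $M_n=\max_kg_n^k$. For $y>0$ put $\tau=\ln(K/y)$, so that $\Pr(M_n\le\tau)=(1-y/K)^K$. The number $B_n$ of carriers with $g_n^k\ge\theta\tau$ is binomial with mean $K^{1-\theta}y^\theta$. If $M_n\le\tau$ then $d_n\ge B_n$, and otherwise $d_n\le B_n$.

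For each $y$ used below, this mean exceeds a positive power of $N$. By the Chernoff bound, w.h.p. $B_n=(1+o(1))K^{1-\theta}y^\theta$ for all $n$ simultaneously. At $y=(1-\theta)\ln N$ this value is $(1+o(1))qK$. Take $\eta<1-2\theta$ sufficiently small in terms of $\xi$.

(a) Take $y=(1-\theta+2\eta)\ln N$. The expected number of users with $M_n\le\tau$ is at most $N^{\theta-2\eta}$. Apply Markov's inequality.

(b) Take $y=(1-\theta-2\eta)\ln N$. The number of users with $M_n\le\tau$ is binomial with mean $(1+o(1))N^{\theta+2\eta}$.

(c) Take $y=1/2$. Then $\Pr(M_n\le\tau)\to e^{-1/2}>1/2$, and $y^\theta>1/2$.

(d) Take $y=1/(N\ln N)$. W.h.p. all users have $M_n\le\tau$, and $K^{1-\theta}y^\theta=N^{1-2\theta-o(1)}$. ∎

**The recursion.** Put $b_i=1/a_i$. By (1),
$$b_{i+1}-b_i=\frac{b_i}{e^{b_i}-1}\le\frac1{e-1}.$$
Since $x\le e^x-1\le2x$ on $[0,1]$, it follows that $1\le e^{b_{i+1}}-e^{b_i}\le4b_i$. Summing gives $r+1\le e^{b_r}\le4rb_r$. Using $\ln b_r\le b_r/2$, we obtain
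$$\ln(r+1)\le b_r\le2\ln(4r)\le4\ln(r+1),\qquad b_r\sim\ln r.\tag{6}$$

**The grid.** Let $L/2\le\lambda\le2L$, let $\beta\le\theta/4$ and let $r\le N^\beta$. Put $m_0=K$, $m_i=\lceil\lambda a_i\rceil$ for $1\le i\le r$, and $\ell_i=m_i-m_{i+1}$. By (6), for large $N$,
$$q\lambda a_r\ge\frac{\theta}{5\beta},\qquad e^{-b_i}\ge\frac{N^{-\theta/2}}{16}\quad(1\le i\le r).\tag{7}$$
Recall that $q=N^{-\theta+o(1)}$. Uniformly in $1\le i<r$, we then have
$$\ell_i=\lambda a_ie^{-b_i}+O(1)=(1+o(1))\,m_ie^{-b_i}\ge N^{\theta/3}.\tag{8}$$
For $2\le i<r$ this gives $\ell_i/\ell_{i-1}=(1+o(1))(1-e^{-b_{i-1}})e^{-(b_i-b_{i-1})}$. Since $(1-e^{-1})e^{-1/(e-1)}>0.35$,
$$\tfrac14\le\ell_i/\ell_{i-1}\le1+o(1).\tag{9}$$

### B. Proof of Proposition 2 and Corollary 1

Condition on the order. In the modified procedure the users fail independently. The success probability is therefore $\prod_{m=s+1}^K(1-\phi_m)$, where
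$$\phi_m=\Pr\Big(\max_{k\le m}g_1^k<\theta\max_{k>m}g_1^k\Big),\qquad\phi_K=0.$$

Let $z=1/\theta=1+\gamma^*$ and $V=\exp(-\max_{k\le m}g_1^k)$. Then $\phi_m=\mathbb E[1-(1-V^z)^{K-m}]$, so
$$(K-m)\,\mathbb EV^z-K^2\,\mathbb EV^{2z}\le\phi_m\le K\,\mathbb EV^z .$$
The variable $V$ is the minimum of $m$ independent uniform variables. Hence, for fixed $t>0$,
$$\mathbb EV^t=\frac{\Gamma(1+t)\Gamma(m+1)}{\Gamma(m+1+t)}\sim\Gamma(1+t)\,m^{-t}.$$

Let $0<y<\infty$. Then $\max_{m>s}\phi_m=O(1/s)$. The error terms satisfy $\sum_{m>s}m^{1-z}=O(s^{1-\gamma^*})$ and $K^2\sum_{m>s}m^{-2z}=O(1/s)$, and both tend to zero. Therefore
$$\sum_{m=s+1}^K\phi_m=(1+o(1))\frac{\Gamma(2+\gamma^*)K}{\gamma^*s^{\gamma^*}}\longrightarrow\frac{\Gamma(2+\gamma^*)}{\gamma^*y^{\gamma^*}},$$
which gives the stated limit. If $y=\infty$, the upper bound shows that the sum tends to zero. If $y=0$, keep only the factors with $m>y'N^{1/\gamma^*}$ and let $y'\downarrow0$. This proves Proposition 2.

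For the corollary, recall that [1, Algorithm 2] starts from the order $[1\dots N]$ and tests only levels $\alpha\ge\delta/2$. It changes the order only if it can place the users in distinct positions $l$ with $\rho_n(l)\ge\alpha$, where $\rho_n(l)$ is the $l$-th largest ratio of user $n$. This requires $\rho_n(N)\ge\delta/2$ for some $n$.

W.h.p. every user has a gain above $\frac12\ln N$ and at most $K/2<N$ gains above 1. Then $\rho_n(N)\le2/\ln N$ for all $n$. So w.h.p. the algorithm returns the fixed order $[1\dots N]$, and Proposition 2 applies. ∎

### C. Proof of Proposition 3, Part 1

Use the grid with $\lambda=(1+\varepsilon)L$. Since $s\ge m_r$, every user is served in one of the batches $i=0,\dots,r-1$, where batch $i$ consists of the times in $(m_{i+1},m_i]$.

Put $\zeta=\varepsilon/10$ and $x_i=qm_i$. By (7), choosing $\beta$ small makes every $x_i$ exceed any prescribed constant. We require $x_i^{-1/4}\le\zeta$ and $\beta<\theta\varepsilon/5$, together with one further lower bound on $x_i$ in Step 2. Define
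$$t_0=(1-\zeta)q,\qquad t_i=t_0\big(1-x_i^{-1/4}\big)\quad(i\ge1).$$
These numbers decrease with $i$ and are at least $(1-2\zeta)q$. Call user $n$ *low at $i$* if $D_n(m_i)<t_im_i$.

**Step 1: the first batch.** Condition on $\mathcal F_K$ and assume the conclusions of Lemma 2 with $\xi=\zeta$. The set $W_{m_1}$ consists of at most $m_1=N^{\theta+o(1)}$ users with the largest $d_n$. By (b), none of them is low at 0.

The user $n$ served at a time $m>m_1$ has the $(m-s)$-th largest $d_n$. By (2), he fails with probability at most $e^{-md_n/K}$. By (b), the times $m\le N^{\theta+\eta}$ contribute at most
$$\sum_{m>m_1}e^{-t_0m}\le\frac{e^{-t_0\lambda}}{t_0}=N^{\theta-\theta(1-\zeta)(1+\varepsilon)+o(1)}\to0 .$$
Every other time contributes at most $\exp(-N^\eta/3)$, by (c) if $m\le N/2$ and by (d) otherwise. So w.h.p. nobody fails in batch 0. This settles the case $r=1$.

**Step 2: few users become low.** For $1\le i<r$, let $Z_i$ count the users of $W_{m_i}$ who are low at $i$ and at no earlier index. We show that w.h.p. $Z_i\le\zeta\ell_i$ for all such $i$.

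Fix $i$, and let $j<i$ be the largest index with $m_j\ge2m_i$. It exists because $m_0=K$. The set $W_{m_{j+1}}$ contains $W_{m_i}$, is $\mathcal F_{m_j}$-measurable, and has fewer than $2m_i$ members.

Condition on $\mathcal F_{m_j}$ and take a member $n$ of this set who is not low at $j$. Put $w=D_n(m_j)/m_j\ge t_j$ and $y=wm_i\ge x_i/2$. Since $1-2^{-1/4}>1/7$, we have $t_j-t_i\ge t_0x_i^{-1/4}/7$, and hence $t_i\le w(1-x_i^{-1/4}/7)$. By (3), user $n$ is low at $i$ with probability at most $\exp(-y/(98\sqrt{x_i}))$.

To be counted in $Z_i$ he must also have a good carrier in $(m_i,m_{i-1}]$, because $t_{i-1}m_{i-1}>t_im_i$. Given also $D_n(m_i)$, his at most $wm_j$ good carriers in $(m_i,m_j]$ are uniformly placed. For $i\ge2$, by (9), this further event has conditional probability at most
$$\frac{wm_j\,\ell_{i-1}}{m_j-m_i}\le2w\ell_{i-1}\le8w\ell_i .$$
For $i=1$ the bound $8w\ell_1$ holds trivially, since it exceeds 1 by (8).

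The events counted by $Z_i$ are thus contained in conditionally independent events, one for each such user, whose probabilities sum to at most
$$16\,\ell_i\sup_{y\ge x_i/2}\,y\,e^{-y/(98\sqrt{x_i})}.$$
The supremum tends to zero as $x_i\to\infty$, so for small $\beta$ the sum is at most $\zeta\ell_i/3$. By (5) and (8),
$$\Pr(Z_i>\zeta\ell_i)\le\exp(-\zeta N^{\theta/3}/3).$$
A union bound over $i$ completes this step.

**Step 3: users who are not low survive into the next batch.** Put $m_i'=m_i-\lfloor\zeta\ell_i\rfloor$ for $1\le i<r$, and $m_r'=m_r$. Let $0\le i<r$, and let $n\in W_{m_1}$ be a user who is not low at $i$. We bound the probability that $D_n(m'_{i+1})=0$, given $\mathcal F_{m_i}$.

For $i=0$, (2) gives the bound $e^{-t_0m_1'}\le e^{-(1-\zeta)^2q\lambda}$. For $i\ge1$, we use (8), (9) and $b_i\ge1$ to get
$$1-\frac{m'_{i+1}}{m_i}\le(1+\zeta+o(1))\,e^{-b_i}\le e^{-(1-2\zeta)b_i}.$$
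Also $D_n(m_i)\ge(1-2\zeta)qm_i$ and $b_im_i\ge\lambda$. So in both cases (2) bounds the probability by
$$e^{-(1-2\zeta)^2q\lambda}\le N^{-\theta(1+\varepsilon/5)}.$$
There are at most $rm_1\le N^{\beta+\theta+o(1)}$ pairs $(i,n)$. Hence w.h.p. $D_n(m'_{i+1})\ge1$ for all of them.

**Step 4: conclusion.** Assume the events of Steps 1–3. We show by induction on $i\ge1$ that no user of $W_{m_i}$ was low at an earlier index, and that nobody fails in batch $i$. The first assertion holds for $i=1$ by Step 1.

Suppose the first assertion holds for some $i<r$. By Step 2, at most $\lfloor\zeta\ell_i\rfloor$ users of $W_{m_i}$ are low at $i$. The algorithm serves them first, at times greater than $m_i'$. They were not low at $i-1$, so Step 3 gives each of them a good carrier. None of them belongs to $W_{m_{i+1}}$, which carries the first assertion to $i+1$.

The other users of batch $i$ are not low at $i$ and are served at times greater than $m_{i+1}\ge m'_{i+1}$. Step 3 gives each of them a good carrier as well. ∎

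### D. Proof of Proposition 3, Part 2

The following lemma limits what any selection of users can achieve. Given $\xi$ and $x$, call user $n$ *rich* if there is a time $m\ge x/q$ with $n\in W_m$ and $D_n(m)>(1+\xi)qm$.

**Lemma 3.** *For every $\xi\in(0,1]$ there is $x_0\ge1$ with the following property. For every fixed $x\ge x_0$ and every blind hierarchy, with any number of polls, w.h.p. at most $1/(x^2q)$ users are rich.*

*Proof.* Let $v_j=\min(2^j\lceil x/q\rceil,K)$ for $j=0,\dots,J$, where $J$ is the first index with $v_J=K$. Put
$$h_j=q\Big(1+\frac\xi2+\frac\xi2\,2^{-j/4}\Big).$$
Say that user $n$ *rises at $j$*, for $0\le j<J$, if the following three conditions hold:

- $n\in W_{v_{j+1}}$;
- $D_n(v_{j+1})\le h_{j+1}v_{j+1}$;
- $D_n(m)>h_jm$ for some $m\in[v_j,v_{j+1}]$.

Every rich user with $d_n\le(1+\xi/2)qK$ rises at some $j$. To see this, let $m\in[v_i,v_{i+1}]$ be a time at which he is rich. Take the smallest $j\ge i$ that satisfies the second condition. It exists because $j=J-1$ does. The first condition holds because $v_{j+1}\ge m$. The third holds at time $m$ if $j=i$, and at time $v_j$ otherwise.

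The first two conditions are $\mathcal F_{v_{j+1}}$-measurable and hold for at most $v_{j+1}\le2^{j+2}x/q$ users. Given $\mathcal F_{v_{j+1}}$, these users rise independently. By (4), each does so with probability at most
$$\exp\Big(-\frac{v_j(h_j-h_{j+1})^2}{2h_j}\Big)\le\exp\big(-\kappa x2^{j/2}\big),$$
where $\kappa>0$ depends only on $\xi$.

Reveal the blocks in the order $j=J-1,\dots,0$. For large $x$, the conditional probabilities sum to at most
$$\frac1q\sum_{j\ge0}2^{j+2}x\,e^{-\kappa x2^{j/2}}\le\frac1{6x^2q}.$$
By (5), w.h.p. at most $1/(2x^2q)$ users rise. By Lemma 2(a), w.h.p. only $o(1/q)$ users have $d_n>(1+\xi/2)qK$. ∎

Now use the grid with $\lambda=(1-\varepsilon/2)L$, and apply Lemma 3 with $\xi=\varepsilon/8$ and $x=x_0$. By (7), for small $\beta$,
$$m_r\ge x_0/q,\qquad m_r-s\ge\tfrac\varepsilon2a_rL\ge2/q .$$

For $0\le i<r$, let $A_i$ be the event that both of the following hold:

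- no poll takes place at a time in the open interval $(m_{i+1},m_i)$;
- at least $1/q$ users of $W_{m_{i+1}}$ have $D_n(m_i)\le\bar d_i$, where $\bar d_i=(1+\xi)qm_i$.

There are $r$ disjoint intervals and at most $r-1$ polls after the first, so some interval contains no poll. Each $W_{m_{i+1}}$ has at least $2/q$ members, and w.h.p. at most $1/q$ users are rich. Hence w.h.p. some $A_i$ occurs.

The last poll at a time $\ge m_i$ determines when the next poll occurs and who is served before it. So $A_i\in\mathcal F_{m_i}$, and on $A_i$ the set $W_{m_{i+1}}$ is determined by $\mathcal F_{m_i}$.

Condition on $\mathcal F_{m_i}$ and suppose that $A_i$ holds. By (2), each user counted in its second condition independently has $D_n(m_{i+1})=0$ with probability at least
$$\psi_i=\Big(1-\frac{m_{i+1}}{m_i-\bar d_i}\Big)^{\bar d_i}.$$
For $i=0$, the fraction inside equals $(1+o(1))\lambda/K$, which tends to zero. For $i\ge1$, (7) and (8) show that the base equals $\ell_i/m_i-O(q)=(1+o(1))e^{-b_i}$. Here $b_i\ge1$ and $b_im_i=(1+o(1))\lambda$. In both cases, uniformly in $i$,
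$$\psi_i=\exp\big(-(1+\xi+o(1))\,q\lambda\big)\ge N^{-\theta(1-\varepsilon/4)}.$$

A single user of $W_{m_{i+1}}$ with $D_n(m_{i+1})=0$ causes failure. Therefore
$$\Pr(\text{success})\le o(1)+\sum_{i=0}^{r-1}e^{-\psi_i/q}\le o(1)+r\exp\big(-N^{\theta\varepsilon/4-o(1)}\big)\to0.\qquad∎$$

### E. Proof of Proposition 4 and Corollary 2

Apply Lemma 3 with $\xi=1$ and $x=\max(x_0,1000)$. Put
$$u=\lceil x/q\rceil,\qquad v=\lfloor1/(96xq)\rfloor,\qquad c=1/(400x).$$
For large $N$, the assumption $s\le c/q$ gives $|W_v|\ge3v/4$. W.h.p. at most $1/(x^2q)\le v/8$ users of $W_u$ have $D_n(u)>2qu$.

Given $\mathcal F_u$, every other user of $W_u$ independently has $D_n(v)\ge2$ with probability at most
$$\binom{D_n(u)}2\frac{v^2}{u^2}\le2q^2v^2.$$
These probabilities sum to at most $2uq^2v^2\le4xqv^2\le v/24$. By (5), w.h.p. at most $v/8$ of these users have $D_n(v)\ge2$. So w.h.p. at least $v/2$ users of $W_v$ have $D_n(v)\le1$.

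We finish as in the analysis of unit clauses in random satisfiability [19]. Condition on $\mathcal F_v$ and assume the last event. At each of the $\lfloor v/4\rfloor$ times $m=v,v-1,\dots$, at least $v/4$ of these users belong to $W_{m-1}$. Given $\mathcal F_m$, each of them independently has $D_n(m-1)=0$ with probability at least $1/m\ge1/v$. Each step therefore avoids failure with conditional probability at most $e^{-1/4}$. Hence
$$\Pr(\text{success})\le o(1)+e^{-\lfloor v/4\rfloor/4}\to0,$$
which proves Proposition 4.

For the corollary, take $\varepsilon=1/2$ and the corresponding $\beta$. For $r\le N^\beta$, both parts follow from Proposition 3 and (6). For $N^\beta<r\le N$ we have
$$\frac{\theta}{2q}\le\frac{L}{\ln(r+1)}\le\frac{\theta}{\beta q}.$$
Part 1 then follows from Proposition 4. Part 2 follows from Proposition 3 with $r'=\lfloor N^\beta\rfloor$ polls, since $a_{r'}L\le\theta/(\beta q)$ by (6). ∎

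### F. Proof of Proposition 5

Lemma 1 applies under the stated assumptions. Let $\mathbf d$ be the sorted vector $(D_n(m))_{n\in W_m}$. Let $V_m(\mathbf d)$ be the probability that the proposed rule, started from this state, gives every waiting user a good carrier. Put $V_s=1$.

In one step, the entry of the served user is deleted. Every other entry $d$ becomes $d-\mathbf 1\{Y\le d/m\}$, with an independent uniform variable $Y\in[0,1]$ for each entry. Denote this random map, followed by sorting, by $T$. Then
$$V_m(\mathbf d)=\mathbf 1\{\min\mathbf d\ge1\}\;\mathbb E\,V_{m-1}(T\mathbf d^-),$$
where $\mathbf d^-$ is $\mathbf d$ without its smallest entry.

For fixed $Y$, the map $d\mapsto d-\mathbf 1\{Y\le d/m\}$ is nondecreasing on the integers. By induction on $m$, the function $V_m$ is therefore nondecreasing in the coordinatewise order of sorted vectors.

We now show, again by induction on $m$, that under any blind hierarchy all users of $W_m$ receive good carriers with probability at most $V_m(\mathbf d)$, given $\mathcal F_m$. If $\min\mathbf d=0$, this probability is zero. Otherwise, let $\mathbf d'$ be the sorted vector left after deleting the entry of the user whom the hierarchy serves. Then $\mathbf d'\le\mathbf d^-$ coordinatewise. By the induction hypothesis and monotonicity, the probability is at most
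$$\mathbb E\,V_{m-1}(T\mathbf d')\le\mathbb E\,V_{m-1}(T\mathbf d^-)=V_m(\mathbf d).$$
Taking $m=K$ and averaging completes the proof. ∎
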